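# MemGrad: Outrunning Every Fixed Weighting in Stochastic Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-convex theorem for RobGrad bounds the mean squared Pareto stationarity residual by $O(N^{-1/6})$ after $N$ samples. Other methods reach $O(N^{-1/2})$, the rate of stochastic gradient descent on a fixed weighted sum. This paper shows that moving weights can be polynomially faster than every fixed weighting. MemGrad replaces the proximal anchor of RobGrad by a sum of memories with dyadic lifetimes. It competes with any smooth scalarization whose unknown weights vary with the decision. Under RobGrad's assumptions it attains $O(N^{-1/2})$. If some scalarization with $\gamma$-Hölder weights cancels the noise, it reaches residual $\epsilon$ with $\tilde O(\epsilon^{-\max\{3,\,4-2\gamma\}})$ samples. For any fixed number $p\ge3$ of objectives, a lower bound matches this up to logarithms, for every concave modulus of continuity. Finally, there are bi-objective problems on which MemGrad needs $\tilde O(\epsilon^{-3})$ samples, while any given optimizer needs $\tilde\Omega(\epsilon^{-4})$ on every weighted sum, even the best one in hindsight.

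## 1 Introduction

Methods for stochastic multi-objective optimization (SMOO) either fix a scalarization in advance or adapt the weights during training. RobGrad (Anonymous, 2026) adapts them by a proximal step anchored at the previous weights. Its Theorem 2 gives an $\epsilon$-Pareto stationary point after $O(\epsilon^{-12})$ samples, for bounded, Lipschitz and smooth objectives.

The best published complexity under bounded variance is $O(\epsilon^{-4})$, and this exponent cannot be improved on all problems. However, a fixed weighted sum already attains it. Such guarantees do not show what moving weights gain when the least noisy combination of gradients changes from place to place. This raises a question:

*Can a method exploit a good scalarization whose weights are unknown and vary with the decision, and what is the least it must pay to do so?*

This paper answers the question up to logarithmic factors and a factor $p$.

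- **Upper bound.** Theorem 1 bounds the same quantity as RobGrad's Theorem 2. For uniformly continuous weights, the leading $\epsilon^{-4}$ term involves only the noise of the comparison scalarization.
- **Optimality.** Theorem 2 shows that the price of moving weights is necessary. The optimal exponent changes behavior at Hölder exponent $1/2$.
- **Separation.** Theorem 3 shows that no choice of fixed weights attains this rate.

| Method | General problems | Some scalarization has Lipschitz weights and noise at most $\epsilon$ |
|---|---|---|
| RobGrad, Theorem 2 | $O(\epsilon^{-12})$ | $O(\epsilon^{-12})$ |
| Chen et al. (2023); Xiao et al. (2023); Chen (2026) | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| Best fixed weights in hindsight | $O(\epsilon^{-4})$ | $\tilde\Omega(\epsilon^{-4})$, by Theorem 3 |
| MemGrad | $O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-3})$, optimal for $p\ge3$ |

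## 2 Related Works

Fixed weights give $O(\epsilon^{-4})$ samples (Ghadimi & Lan, 2013) and are often competitive in experiments (Xin et al., 2022; Kurin et al., 2022). MoDo (Chen et al., 2023) and SDMGrad (Xiao et al., 2023) reach the same order with dynamic weights. The proof below inherits their idea of telescoping the weight update against a comparison weight, which in their analyses is constant.

The closest recent result is Chen's (2026) analysis of stochastic multi-gradient descent (SMG). It uses the smallest initial gap among the objectives, but a variance bound common to all of them. Chayti et al. (2026) study entropic weight updates, and Yang (2026) assigns each objective its own batch size. Variance reduction gives $O(\epsilon^{-3})$ under mean-square smoothness (Zhuo et al., 2026), which is not assumed here. Efroni et al. (2025) exploit the best weighted curvature of aligned objectives.

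The dyadic decomposition of a moving comparator comes from chaining and wavelet methods in online learning (Gaillard & Gerchinovitz, 2015; Zhang et al., 2023; Jacobsen & Orabona, 2024). The lower bounds borrow the chains and rare revelations of Carmon et al. (2020) and Arjevani et al. (2023), and the hidden paths of Vavasis (1993) and Bubeck & Mikulincer (2020). The new difficulty is to hide progress although the exact gradient always lies in the convex hull of three observed vectors.

## 3 Preliminaries

### 3.1 Stochastic Multi-objective Optimization

Let $f=(f^1,\dots,f^p)$ be differentiable on $\mathbb R^n$, with Jacobian $\nabla f(x)\in\mathbb R^{p\times n}$. For $R\ge1$, put $\Lambda_R=\{\lambda\ge0:1\le\sum_i\lambda^i\le R\}$, and let $\Lambda=\Lambda_1$ be the simplex. One sample returns a stochastic Jacobian $g(x,\xi)$ with rows $g^i$. Different samples are independent, but rows may be correlated. Norms are Euclidean, and $c,C$ denote positive absolute constants.

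**Definition 1** (Residual). *$P(x)=\min_{\lambda\in\Lambda}\|\nabla f(x)^T\lambda\|$.*

**Definition 2** (Scalarization). *An $(L,\Delta,\sigma)$-scalarization is an $L$-smooth function $h$ with a measurable weight map $\mu:\mathbb R^n\to\Lambda_R$ such that, for all $x$,*
$$\nabla h(x)=\nabla f(x)^T\mu(x),\qquad h(x_1)-\inf h\le\Delta,\qquad \mathbb E\|g(x,\xi)^T\mu(x)-\nabla h(x)\|^2\le\sigma^2 ,$$
*where $x_1$ is the initial point. It has modulus $\omega$, a nondecreasing function, if $\|\mu(x)-\mu(y)\|\le\omega(\|x-y\|)$ for all $x,y$.*

Weighted sums have $\omega=0$. Under RobGrad's assumptions, the smoothed maximum $\log\sum_ie^{f^i}$ is a scalarization with Lipschitz weights. In general, $\mu(x)$ need not be a function of $f(x)$.

### 3.2 A Pedagogical Example

Let $h=\log(e^{f^1}+e^{f^2})$, with softmax weights $\mu$, and let $Z$ be nonzero centered noise. Put $g^1=\nabla f^1+\mu^2Z$ and $g^2=\nabla f^2-\mu^1Z$. A fixed weight $\lambda$ suffers the noise $(\lambda^1-\mu^1(x))Z$. Unless $f^1-f^2$ is constant, every weighted sum is noisy, whereas $h$ has $\sigma=0$.

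Choosing weights from the current batch alone is not enough to exploit $\sigma=0$. To see this, take $f^1=f^2=h$ on $\mathbb R$, where $h'(x)$ is $Lx$ clipped to $[-2\epsilon,2\epsilon]$. Let $x_1=\Delta/(2\epsilon)$ and $\epsilon^2\le\min\{L\Delta/8,\sigma_2^2/4\}$. Set $g^1=h'$ and $g^2=(\xi/q)h'$, where $\xi$ is Bernoulli with mean $q=4\epsilon^2/\sigma_2^2$. Both variances are at most $\sigma_2^2$.

With stepsizes at most $1/L$, SMG moves only when a batch contains $\xi=1$, and then by at most $2\epsilon/L$. It needs $L\Delta/(8\epsilon^2)$ moves before $P$ drops below $2\epsilon$. By Markov's inequality it needs $\Omega(L\Delta\sigma_2^2/\epsilon^4)$ samples. A method therefore needs memory, and must also be able to forget when $\mu$ changes.

## 4 Memory-Driven Gradient Descent

### 4.1 MemGrad Development

Let $K=2^J$ with $J\ge1$, and set
$$\pi_j=\frac1{4J}+\frac1{4(j+1)(j+2)}\quad(0\le j<J),\qquad \pi_J=1-\sum_{j<J}\pi_j\ge\frac12 .$$

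**Algorithm 1** (MemGrad). Start with $m_J=\lambda_0\in\Lambda$. For $k=1,\dots,K$:

1. For each $j<J$ such that $2^j$ divides $k-1$, set $m_j=0$. Put $\bar\lambda_k=\sum_{j=0}^Jm_j$.
2. Average $B$ samples at $x_k$ to obtain a Jacobian $\hat g_k$ and values $\hat f_k$.
3. Compute
$$\lambda_k=\arg\min_{\lambda\in\Lambda_R}\Big\{-\frac1\alpha\lambda^T\hat f_k+\frac12\|\hat g_k^T\lambda\|^2+\frac b2\|\lambda-\bar\lambda_k\|^2\Big\}.\tag{1}$$
4. Put $d_k=\hat g_k^T\lambda_k$ and $x_{k+1}=x_k-d_k/L$.
5. Put $\delta_k=\lambda_k-\bar\lambda_k$, and add $\pi_j\delta_k$ to each $m_j$.

The method uses $N=KB$ samples and never evaluates $h$ or $\mu$. The choice $\alpha=\infty$ removes the first term of (1) and needs no function values. With $R=1$ and only the top memory ($\pi_J=1$), the anchor is $\lambda_{k-1}$ and (1) is RobGrad's update with $\beta=\alpha b/2$.

### 4.2 Convergence Analysis

**Assumption 1.** *Each $g^i$ is unbiased for $\nabla f^i$ and has variance at most $\sigma_2^2$, where $\sigma_2>0$. Write $S^2=p\sigma_2^2$.*

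**Assumption 2** (needed only if $\alpha<\infty$). *Each $|f^i|\le F$, and sampled values have mean squared error at most $\sigma_1^2$.*

**Theorem 1** (Non-convex). *Run Algorithm 1 with $b=S^2/B$. For every $(L,\Delta,\sigma)$-scalarization and all $\kappa,\theta\ge0$ such that*
$$\|\mu(x)-\mu(y)\|^2\le\kappa\|x-y\|+\theta^2\quad\text{for all }x,y,\tag{2}$$
*the iterates satisfy*
$$\frac1K\sum_{k=1}^K\mathbb E P(x_k)^2\le\frac{6L\Delta}K+\frac{12\sigma^2+96\theta^2S^2}B+\frac{12R^2S^2}{KB}+48\Big(\frac{J^2\kappa S^2}{LB}\Big)^2+\frac{12R(F+\sqrt p\,\sigma_1)}\alpha.\tag{3}$$

For a modulus $\omega$, define
$$\Theta_\epsilon=\sup_{s\ge\epsilon/L}\frac{\omega(s)^2}s .$$

**Corollary 1.** *Suppose that an $(L,\Delta,\sigma)$-scalarization has modulus $\omega$, and let $\epsilon^2\le L\Delta$. For suitable $K,B,\alpha$, the left side of (3) is at most $\epsilon^2$ with*
$$N=O\Big(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{\Delta S^2\Theta_\epsilon}{\epsilon^3}\log^2\frac{2L\Delta}{\epsilon^2}+\frac{L\Delta+R^2S^2}{\epsilon^2}\Big).\tag{4}$$

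The proofs are in Appendix A. There are three consequences.

- Under RobGrad's assumptions, every weighted sum qualifies with $\Delta=2F$ and $\sigma\le\sigma_2$. This gives the rate $O(N^{-1/2})$.
- If $\mu$ is uniformly continuous, then (2) holds for every $\theta>0$ with some finite $\kappa$. Hence $(CL\Delta\sigma^2+o(1))\epsilon^{-4}$ samples suffice.
- If $\mu$ is $\gamma$-Hölder, then it has a bounded modulus with $\Theta_\epsilon=O(\epsilon^{\min\{0,2\gamma-1\}})$. For $\sigma=0$, this gives $\tilde O(\epsilon^{-\max\{3,4-2\gamma\}})$ samples.

**Remark** (Tuning). With $\alpha=\infty$, only $L$, $R$ and $S$ need to be supplied. Let $N=2^{J_0}$, and run each $K\in\{2,4,\dots,N\}$ with $B=N/K$. Take a random iterate from each run, estimate its Jacobian from $N$ fresh samples, and return the candidate $\hat x$ with the smallest estimated residual.

Each estimated residual errs by at most the Frobenius error of its Jacobian. Thus $\mathbb EP(\hat x)^2$ is at most twice the best bound (3), plus $8J_0S^2/N$. This uses $2J_0N$ samples.

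## 5 Lower Bounds

This section addresses two questions.

**Q1:** Can any algorithm improve (4)?

**Q2:** Can well-chosen fixed weights do equally well?

Algorithms here are arbitrary randomized procedures that query stochastic gradients and return a point $\hat x$. The parameters $L,\Delta,\sigma_2>0$ are fixed, and the dimension may depend on $\epsilon$. The proofs are in Appendix B.

**Theorem 2** (Optimality). *Let $p\ge3$, and let $\omega:[0,\infty)\to[0,1]$ be nonzero, concave and nondecreasing. For all sufficiently small $\epsilon$, every algorithm using*
$$N\le\frac{c\,\Delta\sigma_2^2\,\Theta_\epsilon}{\epsilon^3\log^4(1/\epsilon)}$$
*samples has $\mathbb EP(\hat x)^2>\epsilon^2$ on some problem. This problem has $L$-smooth objectives, satisfies Assumption 1, and admits an $(L,\Delta,0)$-scalarization with $R=1$ and modulus $\omega$.*

For one $L$-smooth objective with gap $\Delta$ and variance $\sigma^2$, attaining $\mathbb E\|\nabla h(\hat x)\|\le\epsilon\le c\sqrt{L\Delta}$ requires $\Omega(L\Delta\sigma^2/\epsilon^4+L\Delta/\epsilon^2)$ queries in the worst case (Carmon et al., 2020; Arjevani et al., 2023). Duplicating the objective and its oracle transfers this bound to SMOO.

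The remaining term $S^2/\epsilon^2$ of (4) is dominated by the middle term as $\epsilon\to0$. So for $R=1$, $\sigma\le\sigma_2$ and $p\ge3$, (4) is optimal up to a factor $O(p\log^6(1/\epsilon))$. This answers **Q1**.

**Theorem 3** (Separation). *Let $\epsilon$ be sufficiently small, and let $\mathcal A$ be any single-objective algorithm using*
$$N\le\frac{c\,L\Delta\sigma_2^2}{\epsilon^4\log^4(1/\epsilon)}$$
*stochastic gradients. There is a problem with two $L$-smooth objectives, satisfying Assumption 1, with both of the following properties.*

1. *For every $\lambda\in\Lambda$, running $\mathcal A$ on the oracle $g(x,\xi)^T\lambda$ gives $\mathbb EP(\hat x)^2>\epsilon^2$.*
2. *Some $(L,\Delta,\epsilon)$-scalarization has $R=1$ and $C\sqrt{L/\Delta}$-Lipschitz weights. Hence MemGrad needs only $O(\epsilon^{-3}\log^2(1/\epsilon))$ samples.*

The problem is chosen before $\lambda$, so even weights selected in hindsight fail. This answers **Q2**.

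## 6 Conclusion

A multi-timescale anchor lets RobGrad's update compete with unknown, decision-dependent scalarizations. Its cost is nearly optimal and can be polynomially below that of every fixed weighting.

Like RobGrad's Theorem 2, these results concern Pareto stationarity and do not guarantee balanced objective values. The lower bounds use gradient oracles, and their objectives are unbounded above and differ only in their noise. The factor $p$, the logarithms, and the case $p=2$ of Theorem 2 remain open.

# Supplementary Material

- **Appendix A** proves Theorem 1 and Corollary 1.
- **Appendix B** proves Theorems 2 and 3.

## A Missing Proofs for the Convergence of MemGrad

Two lemmas precede the main argument. Write $\mu_k=\mu(x_k)$ and $\ell=\sum_{k=1}^K\|x_{k+1}-x_k\|$. Let $\mathbb E_k$ condition on the history before batch $k$.

**Lemma 1.** *Along every run,*
$$\sum_{k=1}^K\Big(\langle\delta_k,\mu_k-\lambda_k\rangle+\tfrac12\|\delta_k\|^2\Big)\le2R^2+16K\theta^2+2J^2\kappa\ell .$$

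*Proof.* At level $j$, divide the rounds into consecutive blocks of length $2^j$. Let $s_j(k)$ be the first round of the block containing $k$. Put
$$c_{j,k}=\mu_{s_j(k)}-\mu_{s_{j+1}(k)}\quad(j<J),\qquad c_{J,k}=\mu_1 .$$
Then $\sum_jc_{j,k}=\mu_k$, and $c_{j,k}$ is constant on each level-$j$ block.

Let $m_j^+=m_j+\pi_j\delta_k$ denote the updated memories, so that $\sum_jm_j^+=\lambda_k$. Expanding squares gives
$$\langle\delta_k,\mu_k-\lambda_k\rangle+\tfrac12\|\delta_k\|^2=\sum_{j=0}^J\frac{\|c_{j,k}-m_j\|^2-\|c_{j,k}-m_j^+\|^2}{2\pi_j}.$$
Each summand telescopes within its block. The top level contributes at most $\|\mu_1-\lambda_0\|^2\le2R^2$.

For $j<J$, every block starts with $m_j=0$. On the first half of a level-$(j+1)$ block starting at $s$, we have $c_{j,k}=0$. On its second half, $c_{j,k}=\mu_{s+2^j}-\mu_s$. These $K/2^{j+1}$ increments use disjoint parts of the trajectory. By (2), level $j$ contributes at most
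$$\frac{\kappa\ell+K\theta^2/2^{j+1}}{2\pi_j}\le2J\kappa\ell+K\theta^2\frac{(j+1)(j+2)}{2^j}.$$
Sum over $j$, using $\sum_{j\ge0}(j+1)(j+2)2^{-j}=16$. $\square$

**Lemma 2.** *$P(x_k)^2\le6\,\mathbb E_k\big[\frac14\|d_k\|^2+\frac b2\|\delta_k\|^2\big]$.*

*Proof.* Suppose $P(x_k)>0$. Let $v$ be the normalized minimum-norm point of the convex hull of the true gradients. Then $\langle\nabla f^i(x_k),v\rangle\ge P(x_k)$ for all $i$.

The vector $z=(\hat g_k-\nabla f(x_k))v$ satisfies $\mathbb E_kz=0$ and $\mathbb E_k\|z\|^2\le S^2/B=b$. Since $\lambda_k\in\Lambda_R$,
$$\|d_k\|\ge\langle v,d_k\rangle\ge P(x_k)+\langle z,\bar\lambda_k\rangle+\langle z,\delta_k\rangle .$$
The anchor is determined before batch $k$, so $\mathbb E_k\langle z,\bar\lambda_k\rangle=0$. Hence
$$P(x_k)\le(\mathbb E_k\|d_k\|^2)^{1/2}+(b\,\mathbb E_k\|\delta_k\|^2)^{1/2}.$$
Finish with $(s+t)^2\le6(s^2/4+t^2/2)$. $\square$

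### A.1 Proof of Theorem 1

The optimality condition of (1), tested at $\mu_k\in\Lambda_R$, gives
$$\|d_k\|^2\le\langle d_k,\hat g_k^T\mu_k\rangle+b\langle\delta_k,\mu_k-\lambda_k\rangle+2R\|\hat f_k\|_\infty/\alpha .$$
Let $e_k=\hat g_k^T\mu_k-\nabla h(x_k)$. Smoothness and Young's inequality give
$$\langle d_k,\hat g_k^T\mu_k\rangle\le L\big(h(x_k)-h(x_{k+1})\big)+\tfrac58\|d_k\|^2+2\|e_k\|^2 .$$
Sum over $k$ and apply Lemma 1. Since $\ell=\sum_k\|d_k\|/L$,
$$2bJ^2\kappa\ell\le\tfrac18\sum_k\|d_k\|^2+8K(bJ^2\kappa/L)^2 .$$
Therefore
$$\sum_k\Big(\tfrac14\|d_k\|^2+\tfrac b2\|\delta_k\|^2\Big)\le L\Delta+2bR^2+16bK\theta^2+8K\Big(\frac{bJ^2\kappa}L\Big)^2+\sum_k\Big(2\|e_k\|^2+\frac{2R}\alpha\|\hat f_k\|_\infty\Big).$$
We have $\mathbb E\|e_k\|^2\le\sigma^2/B$ and, when $\alpha<\infty$, $\mathbb E\|\hat f_k\|_\infty\le F+\sqrt p\,\sigma_1$. Taking expectations and applying Lemma 2 proves (3). $\square$

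### A.2 Proof of Corollary 1

Monotonicity gives $\omega(s)^2\le\Theta_\epsilon(s+\epsilon/L)$ for all $s\ge0$. Thus (2) holds with $\kappa=\Theta_\epsilon$ and $\theta^2=\Theta_\epsilon\epsilon/L$. Let $K$ be the least power of two that is at least $30L\Delta/\epsilon^2$, and choose
$$B=\Big\lceil C\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{R^2S^2}{L\Delta}+\frac{J^2\Theta_\epsilon S^2}{L\epsilon}\Big)\Big\rceil,\qquad\alpha\ge\frac{60R(F+\sqrt p\,\sigma_1)}{\epsilon^2}\ \text{ or }\ \alpha=\infty .$$
For large $C$, each of the five terms in (3) is at most $\epsilon^2/5$. The product $KB$ satisfies (4). $\square$

## B Missing Proofs for the Lower Bounds

Both proofs use a chain of grooves, each following a hidden path in a binary tree.

### B.1 The Hard Function

Fix a $C^\infty$ function $\zeta$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac34,\infty)$, and has positive derivative in between. Let $M\ge48$ be an integer.

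**One groove.** A block of variables is $z=(t,w)$, where $t\in\mathbb R$ and $w$ has one coordinate for each nonempty binary string of length at most $M$. Write $e_v$ for the basis vectors, and put $e_\emptyset=0$. For $u\in\{0,1\}^M$, with prefixes $u|j$, define
$$\Gamma_u(t)=\sum_{j=1}^M\zeta(t-j+1)(e_{u|j}-e_{u|j-1}),\qquad D(t)=2\int_{-\infty}^t\zeta(s+2)\big(1-\zeta(s-M)\big)ds,$$
$$\chi(w)=1-\zeta(3\|w\|),\qquad\phi_u(z)=\frac{D(t)}M\,\chi\big(w-\Gamma_u(t)\big).$$

The path $\Gamma_u$ moves from $e_{u|j-1}$ to $e_{u|j}$ during $I_j=[j-\frac34,j-\frac14]$ and is locally constant elsewhere. The profile $\chi$ equals $1$ for $\|w\|\le\frac1{12}$ and $0$ for $\|w\|\ge\frac14$. Also $0\le D'\le2$, with $D'=2$ on $[-\frac54,M]$.

Thus $0\le\phi_u\le3$. The gradient and Hessian of $\phi_u$ are bounded by absolute constants.

**The chain.** For $y\in[0,3]^{2T}$, put $y_0=1$ and
$$\bar y=\frac1T\sum_{i=1}^T\zeta(y_i),\qquad G_i=\begin{cases}\zeta(y_{i-1}),&i\le T,\\ \zeta(y_{i-1})\zeta(\bar y),&i>T,\end{cases}\qquad\Phi(y)=\sum_{i=1}^{2T}G_iy_i .$$
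Differentiation gives $G_i\le\partial_i\Phi\le\bar\varrho$, where $\bar\varrho=1+3\|\zeta'\|_\infty+3\|\zeta'\|_\infty^2$.

For strings $u_1,\dots,u_{2T}$ and $x=(z_1,\dots,z_{2T})$, set $y_i=\phi_{u_i}(z_i)$ and
$$H(x)=\sum_{i=1}^{2T}U(z_i)-M\Phi(y),\qquad U(t,w)=\int_0^t\big(2\zeta(s+1)-1\big)ds+c_0\sqrt{1+\|w\|^2}.$$
Here $c_0>0$ is a sufficiently small absolute constant.

**Lemma 3.** *$H$ is $CM$-smooth, and $H(0)-\inf H\le8MT$. There is an absolute constant $c_1>0$ such that $\|\nabla H(x)\|\ge c_1$ whenever $y_{2T}<1$.*

*Proof.* Write $\Phi=\Phi_1+\zeta(\bar y)\Phi_2$, splitting the sum at $T$. Both $\Phi_1$ and $\Phi_2$ have tridiagonal Hessians with bounded entries. Moreover,
$$|\Phi_2|\le3T,\quad\|\nabla\Phi_2\|\le C\sqrt T,\quad\|\nabla\bar y\|\le C/\sqrt T,\quad\|\nabla^2\bar y\|\le C/T .$$
Hence $\|\nabla^2\Phi\|\le C$. The $y_i$ depend on disjoint blocks and the $\partial_i\Phi$ are bounded, so $H$ is $CM$-smooth. The gap bound follows from $U(0)-\inf U\le1$ and $0\le\Phi\le6T$.

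Let $i$ be the first index with $y_i<1$. Then $G_i=1$. Writing $u=u_i$, the $i$-th block of $\nabla H$ is $\nabla U-\varrho M\nabla\phi_u$ for some $\varrho\in[1,\bar\varrho]$.

Suppose first that $t\le0$, so that $\Gamma_u=0$ nearby. Both contributions to the $w$-gradient are nonnegative multiples of $w$. If $\|w\|\ge\frac1{12}$, its norm is at least $c_0/13$. Otherwise $\chi=1$, and the $t$-derivative is at most $-1$.

Suppose next that $t>0$. Then $\partial_tU=1$ and $D\ge2$. For small $c_0$, the derivative along the bounded vector $(1,\Gamma_u'(t))$ lies within $\frac14$ of $1-\varrho D'\chi$. There are three cases.

- If $\chi\le1/(4\bar\varrho)$, this derivative is at least $\frac14$.
- If $\chi\ge\frac34$, then $y_i<1$ forces $t<M$. So $D'=2$, and the derivative is at most $-\frac14$.
- Otherwise $\|\nabla\chi\|\ge c_2$, for a constant $c_2>0$ depending only on $\zeta$. Taking $c_0\le c_2$, the $w$-gradient has norm at least $2c_2-c_0\ge c_2$. $\square$

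**Lemma 4.** *For fixed $z$ and uniform $u$, $\Pr(\phi_u(z)>\frac18)\le\varpi:=2^{3-M/16}$.*

*Proof.* The event requires $t>M/16-2$ and $\|w-\Gamma_u(t)\|<\frac14$. Suppose two strings differ within their first $\lfloor M/16\rfloor-2$ bits. At such a time $t$, their paths have disjoint supports and norms at least $1/\sqrt2$, so they are at least $1$ apart. All strings in the event therefore share those bits. $\square$

**Lemma 5.** *There are pairs $(\psi_a(z),\psi_a'(z))$, $a\in\{0,1\}$, bounded by $C$ and independent of $u$, and $C$-Lipschitz functions $\nu_{u,a}\ge0$ with $\nu_{u,0}+\nu_{u,1}\le1$, such that*
$$(\phi_u(z),\nabla\phi_u(z))=\sum_a\nu_{u,a}(z)\,(\psi_a(z),\psi_a'(z)).$$

*Proof.* If $t\in I_j$, let $\mathcal U_a(t)$ be the strings whose $j$-th bit is $a$. At other times, let it contain all strings. Two strings in $\mathcal U_a(t)$ have paths that either coincide near $t$ or are at least $1$ apart at $t$. Indeed, on $I_j$, distinct prefixes of length $j$ with the same last bit have distinct parents. At other times, distinct path positions are distinct basis vectors.

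If some $v\in\mathcal U_a(t)$ has $\|w-\Gamma_v(t)\|\le\frac14$, put $(\psi_a,\psi_a')=(\phi_v,\nabla\phi_v)$ at $z$. Otherwise put it equal to zero. The preceding observation makes this well defined.

Let $\beta_u(t)$ equal the $j$-th bit of $u$ on $I_j$. Interpolate linearly between these intervals, and extend by constants at both ends. With $s=\|w-\Gamma_u(t)\|$ and $\eta=\min\{1,(\frac32-2s)_+\}$, put
$$\nu_{u,1}=\eta\beta_u,\qquad\nu_{u,0}=\eta(1-\beta_u).$$
If $\nu_{u,a}>0$, then $u\in\mathcal U_a(t)$ and $s<\frac34$.

When $s\le\frac14$, the coefficients sum to one, and each pair with a positive coefficient equals $(\phi_u,\nabla\phi_u)$. When $s>\frac14$, the left side vanishes. So does each pair with a positive coefficient, because a path within $\frac14$ of $w$ would be within distance less than $1$ of $\Gamma_u(t)$ and would have to coincide with it. $\square$

**Stages.** Let $k(x)=\max\{i\ge0:y_i>\frac18\}$. For $k<2T$, define
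$$H_k=\sum_iU(z_i)-M\sum_{i\le k}G_iy_i,\qquad W_{k,a}=-M\big(\psi_a(z_{k+1})\nabla G_{k+1}+G_{k+1}\psi_a'(z_{k+1})\big),$$
where $\psi_a'$ is placed in block $k+1$. Set $H_{2T}=H$ and $W_{2T,a}=0$. These quantities depend only on $u_1,\dots,u_k$, and $\|W_{k,a}\|\le CM$.

For $k=k(x)$, the gates $G_i$ with $i>k+1$ vanish near $x$. Lemma 5 then gives
$$\nabla H(x)=E_k(x):=\nabla H_k(x)+\sum_a\nu_{u_{k+1},a}(z_{k+1})W_{k,a}(x),\tag{5}$$
with the sum omitted when $k=2T$. Both $W_{k,a}$ vanish if $y_k\le\frac14$. For $k\ge T$, they also vanish if $\bar y\le\frac14$.

A *staged oracle* answers $x$ from a law $\mathcal O_{k(x)}(x)$, where $\mathcal O_k$ depends on the strings only through $u_1,\dots,u_{k+1}$. Call stage $k$ *$n_0$-opaque* if there are laws $\mathcal O_k^\circ(x)$, depending only on $u_1,\dots,u_k$, such that always
$$\mathrm{KL}\big(\mathcal O_k^\circ(x)\,\|\,\mathcal O_k(x)\big)\le\frac1{8n_0}.$$

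**Lemma 6.** *Draw the strings independently and uniformly. Suppose all stages in $\mathcal I\subseteq\{0,\dots,2T-1\}$ are $n_0$-opaque, $n_0\varpi\le\frac14$, and $N+1\le n_0|\mathcal I|/4$. Then every algorithm with $N$ queries satisfies*
$$\Pr\big(y_{2T}(\hat x)>\tfrac18\big)\le e^{-|\mathcal I|/8}+2T(N+1)\varpi .$$

*Proof.* Treat $\hat x$ as query $N+1$. Consider an auxiliary experiment with a counter $s$, initially zero. On a query $x$, first increase $s$ by one if $s<2T$ and $y_{s+1}>\frac18$. Then answer from $\mathcal O_{k'}(x)$, where $k'=\max\{i\le s:y_i>\frac18\}$.

Queries issued while $s\le i-2$ are generated without using $u_i$. By Lemma 4, the probability that such a query has $y_i>\frac18$, for some $i$, is at most $2T(N+1)\varpi$. Outside this event $k'=k(x)$ at every query, so the auxiliary and real experiments can be coupled to agree.

Stage $s$ begins when the counter takes the value $s$, before the pending answer is given. At that moment $u_{s+1}$ is independent of the past. Call the stage *short* if the counter rises again within $n_0$ further queries.

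Fix $s\in\mathcal I$. If $\mathcal O_s$ is replaced by $\mathcal O_s^\circ$ and the counter is frozen, these queries are independent of $u_{s+1}$. They then reach $y_{s+1}>\frac18$ with probability at most $n_0\varpi\le\frac14$. At most $n_0$ answers are involved. Conditionally on $u_{s+1}$, the chain rule and Pinsker's inequality show that the replacement changes this probability by at most $\frac14$. So, given the past, the stage is short with probability at most $\frac12$.

Reaching $s=2T$ within $N+1$ queries requires at least $3|\mathcal I|/4$ short stages in $\mathcal I$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-|\mathcal I|/8}$. $\square$

**Scaling.** From now on, let $M=\lceil320\log_2(1/\epsilon)\rceil$, so that $\varpi\le8\epsilon^{20}$. Put $\rho=2\epsilon/c_1$. For a length $r\ge CM\rho/L$, set
$$T=\Big\lfloor\frac\Delta{8M\rho r}\Big\rfloor,\qquad f^1=\dots=f^p=h,\qquad h(x)=\rho rH(x/r),\qquad x_1=0 .$$
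By Lemma 3, $h$ is $L$-smooth with gap at most $\Delta$, and $P(x)\ge2\epsilon$ whenever $y_{2T}(x/r)\le\frac18$.

The oracles and weights below are described for $H$. For $h$, they are evaluated at $x/r$, and the responses are multiplied by $\rho$.

### B.2 Proof of Theorem 2

Let $r_*\ge\epsilon/L$ attain the supremum defining $\Theta_\epsilon$. It exists because $\omega$ is bounded and continuous on $(0,\infty)$. For $\epsilon\le L$, we have $\Theta_\epsilon\ge\omega(1)^2>0$. Consequently
$$r_*\le\omega(1)^{-2},\qquad\omega(r_*)^2\ge\omega(1)^2\epsilon/L.\tag{6}$$
Take $r=CMr_*$ and $\vartheta=c\,\omega(r_*)\le\frac12$.

*Weights.* For $k<2T$, let $X_k=\{x:y_k\ge\frac14,\ y_i\le\frac18\text{ for all }i>k\}$. Each $y_i$ is $C$-Lipschitz, so distinct sets $X_k$ are separated by an absolute constant. The function equal to $\nu_{u_{k+1},a}(z_{k+1})$ on each $X_k$ is therefore $C$-Lipschitz on their union. By McShane's extension and truncation, it extends to a $C$-Lipschitz function $\tilde\nu_a$ on the whole space, with values in $[0,1]$. Put
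$$\mu=(\vartheta\tilde\nu_0,\ \vartheta\tilde\nu_1,\ 1-\vartheta\tilde\nu_0-\vartheta\tilde\nu_1,\ 0,\dots,0).$$
After scaling, $\mu$ changes by at most $C\vartheta\min\{1,s/r\}$ over distance $s$. For small $c$, concavity bounds this by $\omega(s)$.

*Oracle.* At stage $k$, put
$$V^1=\nabla H_k+W_{k,0}/\vartheta,\qquad V^2=\nabla H_k+W_{k,1}/\vartheta,\qquad V^i=\nabla H_k\quad(i\ge3).$$
With one Bernoulli variable $\xi$ of mean $q$, return
$$g^i=V^i+\frac\xi q(E_k-V^i),\qquad q=\Big(\frac{CM\rho}{\vartheta\sigma_2}\Big)^2 .$$
By (6), $q\to0$ and $T\to\infty$ as $\epsilon\to0$. By (5), the oracle is unbiased, and its scaled variances are at most $\sigma_2^2$.

For $k=k(x)$, either $x\in X_k$ or both $W_{k,a}$ vanish. In both cases $\sum_i\mu^iV^i=\nabla H$. Thus $\sum_i\mu^ig^i=\nabla H$ for every sample, so $\sigma=0$.

*Progress.* Let $\mathcal O_k^\circ$ be the point mass at $(V^i)_i$. The divergence is at most $-\log(1-q)\le2q$. Hence all $2T$ stages are $n_0$-opaque with $n_0=\lfloor1/(16q)\rfloor$. Furthermore,
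$$n_0T\ge\frac{c\,\Delta\sigma_2^2\,\omega(r_*)^2}{M^4\epsilon^3r_*}=\frac{c\,\Delta\sigma_2^2\Theta_\epsilon}{M^4\epsilon^3}.$$
Both $n_0$ and $T$ are $O(\epsilon^{-2})$. For the stated $N$ and small $\epsilon$, Lemma 6 therefore gives $P(\hat x)\ge2\epsilon$ with probability at least $\frac12$. Some choice of strings has $\mathbb EP(\hat x)^2\ge2\epsilon^2$. $\square$

### B.3 Proof of Theorem 3

Take $p=2$ and $r=CM\rho/L$. Then $T\asymp L\Delta/(M\epsilon)^2$ and $r^2T\asymp\Delta/L$. Put
$$\bar y_k=\frac1T\sum_{1\le i\le\min\{k,T\}}\zeta(y_i),\qquad\tau=\min\{1,(8\bar y_k-1)_+\},\qquad A=\frac{c\,\sigma_2}{M\rho}.$$
With independent standard normal variables $Z_a,Z_a'$, the stage-$k$ oracle returns
$$g^1=E_k+\sum_a(\tau AZ_a+\epsilon Z_a')W_{k,a},\qquad g^2=E_k+\sum_a\big((\tau-1)AZ_a+\epsilon Z_a'\big)W_{k,a}.$$
After scaling, Assumption 1 holds for small $c$ and $\epsilon$.

*Property 2.* For $k=k(x)$, we have $\bar y_k=\bar y$. The weights $\mu=(1-\tau,\tau)$ cancel the variables $Z_a$. The remaining scaled noise has standard deviation at most $CM\rho\epsilon\le\epsilon$. Since $\|\nabla\bar y\|\le C/\sqrt T$, the scaled weights have Lipschitz constant at most $C/(r\sqrt T)\le C\sqrt{L/\Delta}$. Corollary 1 gives the sample bound.

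*One fixed weight.* For $\lambda=(1-l,l)$, the response is $\nabla H_k+\sum_aY_aW_{k,a}$, where
$$Y\sim\mathcal N\big(\nu_{u_{k+1}}(z_{k+1}),v^2I_2\big),\qquad v^2=(\tau-l)^2A^2+\epsilon^2 .$$
Define $\mathcal O_k^\circ$ by replacing the mean of $Y$ by zero. The divergence is at most $1/(2v^2)$, and it is zero when both $W_{k,a}$ vanish.

- If $l\ge\frac12$, every stage $k\le T/8$ has $\tau=0$, so $v\ge A/2$.
- If $l<\frac12$, consider a stage $k\ge T$. Either $\bar y\le\frac14$ and both $W_{k,a}$ vanish, or $\tau=1$ and $v\ge A/2$.

In both cases, at least $T/8$ stages are $n_0$-opaque with $n_0=\lfloor A^2/16\rfloor$. Also $n_0T\asymp L\Delta\sigma_2^2/(M\epsilon)^4$. Call a run successful if $y_{2T}(\hat x/r)>\frac18$. For the stated $N$, Lemma 6 bounds its success probability, averaged over the strings, by $O(\epsilon^{14})$.

*All weights at once.* Take a grid in $[0,1]$ with spacing at most $\epsilon^7$ and $O(\epsilon^{-7})$ points. The sum of the success probabilities over this grid has mean $O(\epsilon^7)$. We can therefore fix strings for which every grid point has success probability at most $\frac14$.

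For arbitrary $l$, choose the nearest grid point $l'$. At any query, the two laws of $Y$ have the same mean, and their standard deviations satisfy
$$|v/v'-1|\le A\epsilon^6=O(\epsilon^5).$$
Their divergence is $O(\epsilon^{10})$. Over $N=O(\epsilon^{-4})$ queries, the chain rule and Pinsker's inequality show that the two success probabilities differ by $o(1)$.

Thus, on this one problem, every $\lambda$ succeeds with probability at most $\frac12$. An unsuccessful run has $P(\hat x)\ge2\epsilon$, so $\mathbb EP(\hat x)^2\ge2\epsilon^2$. $\square$
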